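# A Short Proof of Time-Varying Mean-Square Error Bounds for the Sigma-point Kalman Filter with Nonlinear Unknown Input Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loo et al. state that the errors of their sigma-point Kalman filter with nonlinear unknown input estimation (SPKF-nUI) are exponentially bounded in mean-square, in a sense that allows time-varying coefficients. They assume Gaussian noises, bounded Jacobians and covariances, quadratic remainders and a small initial error. We give a short, self-contained proof of this theorem from a subset of its assumptions. Under the two further conventions of their analysis, namely linearized covariance updates and constants that are uniform in time, we also obtain an explicit convergence rate. The noise term is then $C\delta+C_te^{-c/\delta}$, where $\delta\le1$ bounds the noise covariances. The proof needs no stochastic stability lemma, conditional expectation or rank condition. Two case studies mark the limits of the theorem. A mean-square bound that is uniform in time is false under its assumptions, and the explicit bound can fail if the covariance updates are not linearized.

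## I. Introduction

Autonomous systems often have to estimate their states together with the unknown inputs (UIs) that drive them. For nonlinear systems, the usual guarantee sought for such an estimator is a bound on its mean-square error.

Song and Grizzle [2] and Krener [3] proved local convergence of the extended Kalman filter (EKF) as a deterministic observer. Reif et al. [4] studied the noisy case. They weighted the error by the inverse filter covariance and applied a stochastic stability lemma of the type used by Tarn and Rasis [5]. Rhudy and Gu [6] extended that lemma to time-varying parameters. Loo et al. [1] introduced the SPKF-nUI and analyzed it by this method. We know of no other proof of their Theorem 1.

The analysis in [1] expands a Lyapunov function and estimates its linear, nonlinear, noise and cross terms separately. It also has a gap. The drift inequality is derived only for small errors, whereas the stability lemma needs it everywhere. The locality of such arguments has been noted before [7, Remark 3.2], and Karvonen et al. [8] obtain time-uniform bounds under global conditions instead.

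In this paper, we work with individual trajectories and take expectations last. The contributions are:

1. We prove [1, Theorem 1] as stated, for the actual sigma-point recursions. Four of its assumptions are not needed.
2. Under the linearization and uniformity conventions of [1], we prove an explicit bound of the form derived there. An additional term, exponentially small in $1/\delta$ at each fixed time, closes the gap.
3. We show that this term cannot be removed or bounded uniformly in time, and that the linearization convention cannot simply be dropped from the explicit bound.

The tools are classical. The weighted norm and its contraction are those of [2], [4]. The covariance identity below is the Joseph form [9], whose sigma-point version reflects the regression viewpoint of [10]. Invariant neighborhoods under small bounded noise are standard in EKF analysis, see for example [11]. Passing from such deterministic bounds to finite-horizon probability bounds is also known [12].

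Section II recalls the filter, and Section III contains the whole proof. Section IV gives the case studies, Section V compares the results with [1], and Section VI concludes.

## II. Sigma-point Kalman Filter with Nonlinear Unknown Input Estimation

The system of [1] is

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad u_t=\phi(x_t)+\varepsilon_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and $u_t\in\mathbb R^d$. Here $\phi(x)$ is either a data-driven model or the minimizer of $\|\Phi(x,\cdot)\|^2$ for a residual function $\Phi$. The analysis is the same in both cases.

Fix $a\ge0$. For a mean $\bar z\in\mathbb R^k$ and a covariance $P=\sqrt P\sqrt P^{\,T}$, the sigma-points $z_i$ are $\bar z$ and $\bar z\pm\sqrt{k+a}\,(\sqrt P)_j$, where $j$ runs over the columns. The center has weight $W_0=a/(k+a)$, and every other point has weight $W_i=1/(2(k+a))$. The weights are nonnegative, and the weighted points have mean $\bar z$ and covariance $P$. To *transform* $(\bar z,P)$ by a map is to compute the weighted mean and covariance of the images of the $z_i$, and their cross-covariance with the $z_i$.

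*Step 1 - Initialization:* Choose $(\hat x_0^-,P_0^-)$. In [1], these are the mean and covariance of $x_0$. Our analysis starts from $(\hat x_0,P_0)$ and allows any initialization.

*Step 2 - State Correction:* Transform $(\hat x_t^-,P_t^-)$ by $h$ and add $R_t$ to the covariance. This gives $\hat y_t$, $P_t^{yy}$ and $P_t^{xy}$. Set

$$K_t=P_t^{xy}(P_t^{yy})^{-1},\qquad \hat x_t=\hat x_t^-+K_t(y_t-\hat y_t),\qquad P_t=P_t^--K_tP_t^{yy}K_t^T. \tag{2}$$

*Step 3 - Nonlinear UI Estimation:* Transform $(\hat x_t,P_t)$ by $\phi$ and add $E_t$ to the covariance. This gives $\hat u_t$, $P_t^{uu}$ and $P_t^{xu}$.

*Step 4 - State Prediction:* Take the mean $(\hat x_t,\hat u_t)$ and the joint covariance with blocks $P_t$, $P_t^{xu}$, $P_t^{uu}$. Transform them by $f$ and add $Q_t$ to the covariance. This gives $\hat x_{t+1}^-$ and $P_{t+1}^-$. Return to Step 2.

## III. Stochastic Stability Analysis

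We first record the error and covariance recursions, and then state and prove the theorem.

### A. State Error Propagation

Write $\tilde x_t=x_t-\hat x_t$, $\tilde x_t^-=x_t-\hat x_t^-$ and $\tilde u_t=u_t-\hat u_t$. Let $F_t,G_t$ be the partial Jacobians of $f$ at $(\hat x_t,\hat u_t)$, and let $H_t$ be the Jacobian of $h$ at $\hat x_t^-$. Let $M_t$ be the Jacobian of $\phi$ at $\hat x_t$, or its Gauss–Newton substitute from [1]. The remainder errors $r_\phi,r_f,r_h$ of [1] are determined by

$$
\begin{aligned}
\tilde u_t&=M_t\tilde x_t+r_\phi(\tilde x_t)+\varepsilon_t,\\
\tilde x_{t+1}^-&=F_t\tilde x_t+G_t\tilde u_t+r_f(\tilde x_t,\tilde u_t)+w_t,\\
y_t-\hat y_t&=H_t\tilde x_t^-+r_h(\tilde x_t^-)+v_t.
\end{aligned}\tag{3}
$$

Put $J_t=F_t+G_tM_t$ and $L_t=I-K_tH_t$. Substituting (3) into (2) gives

$$
\begin{aligned}
\tilde x_{t+1}&=L_{t+1}J_t\tilde x_t+r_t+s_t,\\
r_t&=L_{t+1}\big(r_f(\tilde x_t,\tilde u_t)+G_tr_\phi(\tilde x_t)\big)-K_{t+1}r_h(\tilde x_{t+1}^-),\\
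s_t&=L_{t+1}(w_t+G_t\varepsilon_t)-K_{t+1}v_{t+1}.
\end{aligned}\tag{4}
$$

### B. Kalman Gain and Covariance Updates

The analysis in [1, Section III-B] discards the remainders in the covariances of Steps 2–4. It therefore works with

$$
\begin{gathered}
P_t^{xy}=P_t^-H_t^T,\qquad P_t^{yy}=H_tP_t^-H_t^T+R_t,\\
P_t^{xu}=P_tM_t^T,\qquad P_t^{uu}=M_tP_tM_t^T+E_t,\\
P_{t+1}^-=J_tP_tJ_t^T+G_tE_tG_t^T+Q_t.
\end{gathered}\tag{5}
$$

We call (5) the *linearized updates*, and those of Section II the *exact updates*. Equations (2)–(4) hold for both.

### C. Stochastic Stability Results

The notion of boundedness is the one defined by the conclusion of [1, Lemma 2]. We do not use that lemma itself.

**Definition 1.** A process $\zeta_t$ is *exponentially bounded in mean-square* if there are positive numbers $\bar\upsilon,\upsilon_t,\mu_t$ and $\theta_t\le1$ such that, for all $t$,

$$\mathbb E\|\zeta_t\|^2\le\frac{\bar\upsilon}{\upsilon_t}\,\mathbb E\|\zeta_0\|^2\prod_{i=0}^{t-1}(1-\theta_i)+\frac1{\upsilon_t}\sum_{i=0}^{t-1}\mu_i\prod_{j=i+1}^{t-1}(1-\theta_j). \tag{6}$$

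Since $\mu_t$ may depend on $t$, this definition alone amounts to finiteness of the second moments. Its quantitative value lies in the coefficients. Part (a) below is therefore the statement of [1, Theorem 1], and part (b) supplies the coefficients in the setting of the proof in [1].

**Theorem 1.** *Assume that the following hold almost surely for every $t$. All constants are deterministic and positive, except that $\bar m_t$ and $\underline g_t$ may be zero.*

- **(A1)** *Each of $w_t,v_t,\varepsilon_t$ is Gaussian, possibly degenerate, with second-moment matrix at most $\delta I$.*
- **(A2)** *$\|F_t\|\le\bar f_t$, $\|G_t\|\le\bar g_t$, $\|M_t\|\le\bar m_t$, $\|H_t\|\le\bar h_t$, and*

$$G_tG_t^T\ge\underline g_t^2I,\quad Q_t\ge\underline q_tI,\quad E_t\ge\underline e_tI,\quad R_t\ge\underline r_tI,\quad \underline p_tI\le P_t\le\bar p_tI.$$

- **(A3)** *$\|r_\phi(\tilde x_t)\|\le\kappa_t\|\tilde x_t\|^2$, $\ \|r_f(\tilde x_t,\tilde u_t)\|\le\kappa_t(\|\tilde x_t\|^2+\|\tilde u_t\|^2)$, and $\|r_h(\tilde x_t^-)\|\le\kappa_t\|\tilde x_t^-\|^2$.*

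**(a)** *With exact or linearized updates, if $\|\tilde x_0\|\le\epsilon$ for some finite $\epsilon$, then $\tilde x_t$ and $\tilde u_t$ are exponentially bounded in mean-square.*

**(b)** *Suppose that the updates are linearized, that the numbers*

$$\bar f_t,\ \bar g_t,\ \bar m_t,\ \bar h_t,\ \bar p_t,\ 1/\underline p_t,\ 1/\underline r_t,\ \kappa_t \tag{7}$$

*are bounded in $t$, and that $\underline\sigma=\inf_t\sigma_t>0$, where*

$$\frac1{1-\sigma_t}=1+\frac{\underline q_t+\underline g_t^2\,\underline e_t}{\bar p_t(\bar f_t+\bar g_t\bar m_t)^2}. \tag{8}$$

*Fix $\eta\in(0,1)$. There are positive numbers $\epsilon,c,C,C_0,C_1,\dots$, depending only on $\eta$, the dimensions and the constants in (A2)–(A3), with the following property. If $\|\tilde x_0\|\le\epsilon$ and $\delta\le1$, then $\tilde x_t$ satisfies (6) with*

$$\bar\upsilon=1/\underline p_0,\qquad \upsilon_t=1/\bar p_t,\qquad \theta_t=(1-\eta)\sigma_t,\qquad \mu_t=C\delta+C_te^{-c/\delta}, \tag{9}$$

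*and $\mathbb E\|\tilde u_t\|^2\le C\,\mathbb E\|\tilde x_t\|^2+\mu_t$.*

*Moreover, there are events $A_t$ with $\Pr(A_t^c)\le2te^{-2c/\delta}$ such that $\tilde x_t\mathbf 1_{A_t}$ and $\tilde u_t\mathbf 1_{A_t}$ satisfy the same two bounds with $\mu_t=C\delta$.*

*Proof.* The proof has two stages. The first gives three elementary estimates, and the second iterates them. Put

$$|x|_t=\|P_t^{-1/2}x\|,\qquad V_t=|\tilde x_t|_t^2,\qquad \xi_t=\|(w_t,\varepsilon_t,v_{t+1})\|,\qquad D=n+d+m.$$

The symbol $\lesssim$ hides a deterministic factor that depends only on upper bounds for the numbers (7) at times $t$ and $t+1$.

**Proposition 1.** *With either kind of update, $\|K_t\|^2\le\bar p_t/\underline r_t$. With linearized updates,*

$$|L_{t+1}J_tx|_{t+1}^2\le(1-\sigma_t)\,|x|_t^2\qquad\text{for all }x\in\mathbb R^n. \tag{10}$$

*Proof.* Let $z_i$ be the sigma-points of Step 2 and let $\Delta x_i=z_i-\hat x_t^-$. Put $\Delta y_i=h(z_i)-\hat y_t$ for exact updates, and $\Delta y_i=H_t\Delta x_i$ for linearized updates. Expanding the product and using $P_t^{xy}=K_tP_t^{yy}$ gives

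$$\sum_iW_i(\Delta x_i-K_t\Delta y_i)(\Delta x_i-K_t\Delta y_i)^T=P_t-K_tR_tK_t^T. \tag{11}$$

The left side is positive semidefinite, so $\underline r_tK_tK_t^T\le\bar p_tI$.

For linearized updates, the left side of (11) is $L_tP_t^-L_t^T$. Also $J_tP_tJ_t^T\le\bar p_t(\bar f_t+\bar g_t\bar m_t)^2I$, so (5) and (8) give $J_tP_tJ_t^T\le(1-\sigma_t)P_{t+1}^-$. Hence

$$L_{t+1}J_tP_tJ_t^TL_{t+1}^T\le(1-\sigma_t)P_{t+1}.$$

Thus $T=P_{t+1}^{-1/2}L_{t+1}J_tP_t^{1/2}$ satisfies $TT^T\le(1-\sigma_t)I$. So $\|T\|^2\le1-\sigma_t$, which is (10). ∎

**Proposition 2.** *With $z=\|\tilde x_t\|+\xi_t$,*

$$\|\tilde u_t\|\lesssim z+z^2,\qquad \|r_t\|\lesssim z^2+z^8,\qquad \|s_t\|\lesssim\xi_t.$$

*Proof.* Note that $z^j\le z^i+z^k$ for $i\le j\le k$. Applying (A3) and (3) alternately gives

$$\|r_\phi\|\lesssim z^2,\quad \|\tilde u_t\|\lesssim z+z^2,\quad \|r_f\|\lesssim z^2+z^4,\quad \|\tilde x_{t+1}^-\|\lesssim z+z^4,\quad \|r_h(\tilde x_{t+1}^-)\|\lesssim z^2+z^8.$$

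By Proposition 1, $\|K_{t+1}\|\lesssim1$ and $\|L_{t+1}\|\lesssim1$. Now use (4). ∎

**Proposition 3.** *$\mathbb E\,\xi_t^2\le D\delta$ and $\mathbb E\exp\big(\xi_t^2/(4D\delta)\big)\le2$.*

*Proof.* Each of the $D$ noise coordinates has the law of $\alpha+\tau N$, with $N$ standard normal and $\alpha^2+\tau^2\le\delta$. This gives the first bound. Also $(\alpha+\tau N)^2\le\delta(1+N^2)$ and $\mathbb E\,e^{(1+N^2)/4}=e^{1/4}\sqrt2<2$. Since $\xi_t^2/D$ is the average of the squared coordinates, convexity of the exponential gives the second bound. ∎

We turn to the second stage.

*Part (a).* By (4) and Propositions 1 and 2,

$$\|\tilde x_{t+1}\|+\|\tilde u_t\|\lesssim1+\|\tilde x_t\|^8+\xi_t^8. \tag{12}$$

By Proposition 3 and induction on $t$, all moments of $\tilde x_t$ and $\tilde u_t$ are finite. Each is bounded in terms of its order, $t$, $D$, the numbers (7), and upper bounds on $\epsilon$ and $\delta$. So (6) holds for $\zeta=\tilde x$ and for $\zeta=\tilde u$, with $\bar\upsilon=\upsilon_t=1$, any $\theta_t\in(0,1]$, and $\mu_t$ a positive bound on $\mathbb E\|\zeta_{t+1}\|^2$.

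*Part (b).* The factors in $\lesssim$ are now independent of $t$. Suppose that $V_t\le1$ and $\xi_t\le1$. Proposition 2 gives $|r_t+s_t|_{t+1}\lesssim V_t+\xi_t$. Let $\gamma=\eta\underline\sigma/2$. By (4), (10) and Young's inequality,

$$V_{t+1}\le(1+\gamma)(1-\sigma_t)V_t+(1+\gamma^{-1})|r_t+s_t|_{t+1}^2\le(1-\sigma_t+\gamma)V_t+B(V_t^2+\xi_t^2)$$

for a constant $B\ge1$. Define $\rho,\beta\in(0,1)$ and $\epsilon>0$ by

$$\rho=\gamma/B,\qquad \beta^2=(1-\eta)\underline\sigma\rho/B,\qquad \epsilon^2=\underline p_0\,\rho.$$

Then $V_0\le\rho$. Since $2\gamma\le\eta\sigma_t$ and $B\beta^2\le\theta_t\rho$,

$$V_t\le\rho\ \text{ and }\ \xi_t\le\beta\quad\Longrightarrow\quad V_{t+1}\le(1-\theta_t)V_t+B\xi_t^2\le\rho. \tag{13}$$

Let $A_t$ be the event that $\xi_i\le\beta$ for all $i<t$. On $A_t$ we can iterate (13). Taking expectations gives

$$\mathbb E[V_t\mathbf 1_{A_t}]\le\mathbb EV_0\prod_{i=0}^{t-1}(1-\theta_i)+BD\delta\sum_{i=0}^{t-1}\prod_{j=i+1}^{t-1}(1-\theta_j).$$

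We have $\|\tilde x_t\|^2\le\bar p_tV_t$ and $V_0\le\|\tilde x_0\|^2/\underline p_0$. On $A_t$ we also have $V_t\le1$, so (3) and (A3) give $\|\tilde u_t\|^2\lesssim\|\tilde x_t\|^2+\xi_t^2$. This proves both bounds on $A_t$, with $\mu_t=C\delta$.

It remains to add the complement. Put $c=\beta^2/(8D)$. Proposition 3, Markov's inequality and a union bound give $\Pr(A_t^c)\le2te^{-2c/\delta}$. Let $Y_t=V_t+\|\tilde u_t\|^2$. By the Cauchy–Schwarz inequality and the moment bounds of part (a),

$$\mathbb E[Y_t\mathbf 1_{A_t^c}]\le\big(2t\,\mathbb EY_t^2\big)^{1/2}e^{-c/\delta}\le b_te^{-c/\delta},$$

where $b_0=0$ and $b_t$ does not depend on $\delta\le1$. Take $C_t=b_t+b_{t+1}$. The complement is then absorbed by the summand $i=t-1$ of (6) for the state error, and by $\mu_t$ for the UI error. ∎

**Remarks.**

- *Assumptions.* (A1)–(A3) follow from those of [1], with $\delta$ the largest of the three noise bounds and $\kappa_t$ the largest of the three remainder constants. We did not use uncorrelatedness of the noises, the rank of $J_t$, the lower bound on $H_tH_t^T$ or the upper bound on $R_t$. Uniformity in time, assumed in (b), enters [1] through the infima and suprema taken at the end of its proof.

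- *Initial error.* If $\|\tilde x_0\|\le\epsilon$ holds only on an event, the proof applies to the errors multiplied by the indicator of that event.

- *Rate.* Part (b) uses linearization only through (10). It therefore holds for either kind of update, with any deterministic $\sigma_t\in[\underline\sigma,1]$ for which (10) is true. The counterpart of (8) in [1] has one more summand, obtained from $K_tR_tK_t^T\ge k_tI_n$ with $k_t>0$. When that bound holds, keeping this term in (11) adds $k_{t+1}/\bar l_{t+1}^{\,2}$ to the numerator of (8), for any bound $\bar l_{t+1}\ge\|L_{t+1}\|$. This recovers the rate of [1]. For $m<n$ no such $k_t$ exists, because $K_t$ has rank at most $m$.

- *Noise coefficient.* The leading noise term of [1] can also be recovered. Suppose that $Q_t,E_t,R_t$ are deterministic and that $(w_t,\varepsilon_t,v_{t+1})$ is centered and independent of the past. On $A_{t+1}$, Proposition 2 gives
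$$V_{t+1}\le|L_{t+1}J_t\tilde x_t+s_t|_{t+1}^2+B'(V_t^{3/2}+\xi_t^3)$$
for a constant $B'$. Reduce $\rho$, and with it $\beta$ and $\epsilon$, until $B'\sqrt\rho\le\eta\underline\sigma$. Integrate the right side over $A_t\supseteq A_{t+1}$. The cross term vanishes, since $A_t$, $\tilde x_t$ and all the matrices are determined by the past. In the state bound, $C\delta$ is then replaced by $\mathbb E[s_t^TP_{t+1}^{-1}s_t]+O(\delta^{3/2})$. The first summand is the quantity estimated in [1, Proposition 3].

## IV. Illustrative Examples

The two case studies are not part of the proof. Each satisfies all the assumptions of [1, Theorem 1], including the four that we dropped, with constants independent of time.

### A. Case Study 1: No Time-Uniform Bound

Let $n=d=2$, $m=1$ and $\ell=\sqrt{4+a}$. Choose a smooth function $\psi$ with $\psi(s)=s/2$ for $|s|\le\ell$ and $\psi(s)=2s$ for $|s|\ge2\ell$. Set

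$$f(x,u)=\begin{bmatrix}x^{(1)}/2\\ \psi(x^{(2)})\end{bmatrix}+u,\quad h(x)=x^{(1)},\quad \phi=0,\quad Q_t=E_t=\operatorname{diag}\left(\tfrac78,\tfrac38\right),\quad R_t=2.$$

Let the noises be centered Gaussians, independent of each other, over time and of $x_0$. Their covariances are $\delta_wI$, $\delta_v$ and $\delta_\varepsilon I$, with arbitrary positive constants. Start from $\hat x_0^{(2)}=0$ and $P_0=I$, with any initial error, including zero.

Suppose that $\hat x_t^{(2)}=0$ and $P_t=I$. Every sigma-point of Step 4 then has $|x^{(2)}|\le\ell$, where $f(x,u)=x/2+u$. The exact and linearized updates therefore agree, and

$$P_{t+1}^-=\operatorname{diag}(2,1),\qquad K_{t+1}=\left(\tfrac12,0\right)^T,\qquad P_{t+1}=I,\qquad \hat x_{t+1}^{(2)}=0.$$

By induction, $F_t=J_t=I/2$, $G_t=I$, $M_t=0$ and $H_t=(1,0)$ at all times. Put $\chi_t=\tilde x_t^{(2)}=x_t^{(2)}$. The remainders are $r_\phi=0$, $r_h=0$ and $r_f=(0,\psi(\chi_t)-\chi_t/2)^T$. The function $\psi(s)-s/2$ vanishes near zero and grows linearly, so (A3) holds with a constant $\kappa$. Here (8) gives $\sigma_t=3/4$, and (10) is sharp because $L_{t+1}J_t=\operatorname{diag}(\frac14,\frac12)$.

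However, $\chi_{t+1}=\psi(\chi_t)+\nu_t$, where the $\nu_t=w_t^{(2)}+\varepsilon_t^{(2)}$ are independent, identically distributed, nondegenerate Gaussians. The sum $S=\sum_{i\ge1}2^{-i}|\nu_i|$ is almost surely finite and independent of $\chi_1$, and $\chi_1$ has full support. So the event $\{\chi_1\ge2\ell+S\}$ has some probability $\pi>0$. On this event, induction gives

$$\chi_t=2^{t-1}\Big(\chi_1+\sum_{i=1}^{t-1}2^{-i}\nu_i\Big)\ge2^t\ell\qquad(t\ge1).$$

Consequently,

$$\mathbb E\|\tilde x_t\|^2\ge\pi\ell^2\,4^t\longrightarrow\infty, \tag{14}$$

however small the initial error and the positive noise covariances are. In particular, the sequence $C_t$ in (9) cannot be bounded.

The initialization of [1] produces this example when $x_0\sim\mathcal N(0,\operatorname{diag}(2,1))$, and the argument is unchanged after conditioning on $\|\tilde x_0\|\le\epsilon$. The mechanism is the familiar escape from a basin of attraction under small noise [13].

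### B. Case Study 2: Exact Covariance Updates

Let $n=d=m=1$ and $\ell=\sqrt{2+a}$. Choose a smooth function $\psi$ with

$$\psi'>0,\qquad \psi(0)=0,\qquad \psi'(0)=4,\qquad \psi(x+\ell)=\psi(x)+\ell.$$

One obtains it by integrating a smooth positive $\ell$-periodic function with mean 1 and value 4 at zero. Set

$$f(x,u)=\psi(x)+u,\quad h(x)=x,\quad \phi=0,\quad Q_t=E_t=\tfrac12,\quad R_t=2,\quad P_0=1.$$

Use the exact updates with diagonal square roots.

If $P_t=1$, the images of the sigma-points in Step 4 are $\psi(\hat x_t)$, $\psi(\hat x_t)\pm\ell$ and $\psi(\hat x_t)\pm\ell/\sqrt2$. Hence

$$\hat x_{t+1}^-=\psi(\hat x_t),\qquad P_{t+1}^-=2,\qquad K_{t+1}=\tfrac12,\qquad P_{t+1}=1.$$

Thus $r_\phi=r_h=0$, and $r_f$ is the ordinary Taylor remainder of $\psi$. Since $\psi'$ and $\psi''$ are bounded and $J_t=\psi'(\hat x_t)>0$, all the matrix and remainder assumptions hold.

Take zero noises, so that (A1) holds for every $\delta>0$. Let $x_0=0$ and $\hat x_0=\epsilon$, for any $\epsilon>0$. Then $x_t=0$ and $\hat x_{t+1}=\psi(\hat x_t)/2$. This sequence is positive, and it increases whenever it is close enough to zero. So $\tilde x_t$ does not tend to zero.

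If (6) held with the coefficients (9), letting $\delta\downarrow0$ at each fixed $t$ would force $\tilde x_t\to0$. Part (b) is therefore false for exact updates without a further hypothesis such as (10).

## V. Results and Discussions

Three changes make the proof simpler than that of [1].

- The identity (11) gives both the gain bound and the contraction. The contraction is read off from $TT^T$, so $J_t$ and $L_t$ are never inverted.
- The nonlinear terms are bounded once, in norm. No polynomial expansion or parity argument for Gaussian moments is needed.
- The implication (13) holds along each trajectory. It replaces the conditional drift inequality and the stochastic stability lemma.

The phrase "exponentially bounded in mean-square" is often used for the stronger property $\mathbb E\|\zeta_t\|^2\le\alpha\lambda^t\,\mathbb E\|\zeta_0\|^2+\nu$, with constants $\alpha,\nu$ and $\lambda<1$ [4]. The inequalities at the end of the proof in [1] would imply this property when the constants do not depend on time. We do not prove it, because (14) shows that it is false under the assumptions of [1]. A time-uniform bound does hold on the events $A_t$. By Theorem 1(b), these have probability at least $1-2e^{-c/\delta}$ for all $t\le e^{c/\delta}$.

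## VI. Conclusion

The stability theorem for the SPKF-nUI, with the time-varying definition used in [1], follows from one covariance identity and one polynomial bound. With linearized covariance updates, uniform constants and a small initial error, an induction along trajectories gives an explicit rate and a noise term $C\delta+C_te^{-c/\delta}$. A mean-square bound that is uniform over all time requires additional assumptions.

## References

[1] J. Y. Loo, Z. Y. Ding, V. M. Baskaran, S. G. Nurzaman, and C. P. Tan, "Sigma-point Kalman filter with nonlinear unknown input estimation via optimization and data-driven approach for dynamic systems," arXiv:2306.12361, 2023.

[2] Y. Song and J. W. Grizzle, "The extended Kalman filter as a local asymptotic observer for nonlinear discrete-time systems," in *Proc. American Control Conference*, 1992.

[3] A. J. Krener, "The convergence of the extended Kalman filter," arXiv:math/0212255, 2002.

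[4] K. Reif, S. Günther, E. Yaz, and R. Unbehauen, "Stochastic stability of the discrete-time extended Kalman filter," *IEEE Trans. Autom. Control*, vol. 44, pp. 714–728, 1999.

[5] T.-J. Tarn and Y. Rasis, "Observers for nonlinear stochastic systems," *IEEE Trans. Autom. Control*, vol. 21, pp. 441–448, 1976.

[6] M. B. Rhudy and Y. Gu, "Online stochastic convergence analysis of the Kalman filter," *Int. J. Stochastic Analysis*, Art. 240295, 2013.

[7] H. Singh, "Inverse stochastic filtering for inverse cognition in counter-adversarial systems," arXiv:2609.05915, 2026.

[8] T. Karvonen, S. Bonnabel, E. Moulines, and S. Särkkä, "On stability of a class of filters for non-linear stochastic systems," arXiv:1809.05667, 2018.

[9] R. S. Bucy and P. D. Joseph, *Filtering for Stochastic Processes with Applications to Guidance*. Interscience, 1968.

[10] T. Lefebvre, H. Bruyninckx, and J. De Schutter, "Comment on 'A new method for the nonlinear transformation of means and covariances in filters and estimators'," *IEEE Trans. Autom. Control*, vol. 47, 2002.

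[11] G. Battistelli and L. Chisci, "Stability of consensus extended Kalman filter for distributed state estimation," *Automatica*, vol. 68, pp. 169–178, 2016.

[12] J. Baranowski, "Uniform high-probability ISS tubes for sampled-data state estimation," arXiv:2607.07892, 2026.

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.
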